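# WORST-CASE RATES OF A DOUBLE-PROJECTION ALGORITHM FOR STRONGLY MONOTONE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The double-projection algorithm of Santos and Scheimberg combines a projection onto one half-space with reflections that restore feasibility. We study its worst-case distance to the solution after $N$ outer iterations. The problems have a Lipschitz, strongly monotone diagonal gradient and finitely many smooth convex constraints with a Slater point. With suitable steps, the error decays geometrically if one constraint is active or nearly active at the solution. It has order $1/N$ if there are two such constraints, and order $1/\sqrt N$ if there are three or more. Neither averaging nor any choice of stepsizes at most one improves the last two orders. For two constraints, let $\kappa\ge1$ be the ratio of their gradient norms at the solution and let $\lambda$ be the relaxation parameter. The order $1/N$ holds when $\lambda\kappa<2$ and deteriorates to $1/\sqrt N$ when $\lambda\kappa>2$.

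**KEYWORDS.** Equilibrium problem, Reflection operator, Projection methods, Worst-case rate.

## 1. Introduction

Let $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ satisfy $f(x,x)=0$, with $f(x,\cdot)$ convex, and let $g_i$, $i\in I$, be finitely many convex functions. The *equilibrium problem* is

$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge0\quad\forall\,y\in C,\tag{1}$$

$$C=\{x\in\mathbb R^n: g(x)\le0\},\qquad g=\max_{i\in I}g_i.\tag{2}$$

Santos and Scheimberg proposed for (1)–(2) an explicit method, Algorithm DPA. It takes a subgradient step from a feasible point and projects onto a single linearization of $g$, in the manner of Fukushima (1986). It then returns to $C$ by the reflection procedure of Konnov (1998). They proved convergence, without a rate.

A single half-space can stand in for only one constraint, and the others are left to the reflections. We ask how many constraints the method can handle before it slows down. Call a constraint *critical* if its slack at the solution is below a fixed level. For smooth, strongly monotone problems, with the usual constants fixed, the worst-case distance to the solution after $N$ outer iterations is as follows.

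| Critical constraints | Worst-case error | Upper bound | Lower bound |
|---|---|---|---|
| one | at most geometric | Theorem 2 | |
| two | order $1/N$ | Theorem 3 | Theorem 4(i) |
| three or more | order $1/\sqrt N$ | Theorem 1 | Theorem 4(ii) |

The upper bounds do not depend on the dimension. They require neither strict complementarity nor linear independence of the gradients, and they stay uniform as either property degenerates. The lower bounds use affine constraints in $\mathbb R^3$ and hold for all stepsizes at most one, even if these are chosen with full knowledge of the problem. The problem giving $1/\sqrt N$ depends on $N$.

The case of two constraints is the delicate one. The order $1/N$ requires the relaxation parameter to be small enough relative to the scaling of the constraints, and Theorems 3 and 5 locate the threshold.

Estimates of order $1/\sqrt N$ are standard for methods that treat one constraint at a time; see Wang and Bertsekas (2015). Methods that linearize several constraints together solve a subproblem at each step; see Bolte and Pauwels (2016), Zhang et al (2025) and, for rates and lower bounds, Yao et al (2026). For nonsmooth minimization, Davis and Jiang obtain a nearly linear local rate by a different method, under nondegeneracy assumptions. Our lower bounds concern Algorithm DPA, not all first-order methods.

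Theorems 1 and 2 adapt familiar arguments, and the contribution lies in Theorems 3–5. The proof of Theorem 3 uses a convex set of the kind introduced by Dupuis and Ishii (1991) for the Skorokhod problem. This set becomes large when two constraint gradients are nearly parallel. The new point is that the half-space projection then confines the iterates to a correspondingly thin layer, so the two effects cancel.

Section 2 contains two auxiliary lemmas. Section 3 recalls the algorithm and proves the upper bounds. Section 4 gives the lower bounds, and Section 5 concludes.

## 2. Preliminary results

We write $P_B$ for the projection onto a closed convex set $B$. The first lemma is a form of the recursion of Chung (1954).

**Lemma 1** *Let $k_0\ge3$ and $A,B,r_k\ge0$. If $r_{k+1}\le(1-3/k)r_k+A/k^2+B/k^3$ for all $k\ge k_0$, then*

$$r_k\le A/k+\max\{B,k_0^2r_{k_0}\}/k^2\qquad\forall\,k\ge k_0.$$

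**Proof:** Use induction, with $k^{-1}-2k^{-2}\le(k+1)^{-1}$ and $k^{-2}-2k^{-3}\le(k+1)^{-2}$. □

The second lemma is an explicit planar version of the set of Dupuis and Ishii (1991).

**Lemma 2** *Let $n_1,n_2\in\mathbb R^n$ be linearly independent unit vectors, let $\vartheta$ be the sine of their angle, and let $H>0$. There is a compact convex set $B\ni0$, contained in the ball of radius $3H/\vartheta$ about $0$, such that for all $z\in\mathbb R^n$ and $i=1,2$,*

$$\langle n_i,z\rangle\ge-H\ \Rightarrow\ \langle n_i,z-P_B(z)\rangle\ge0,\qquad \langle n_i,z\rangle\le H\ \Rightarrow\ \langle n_i,z-P_B(z)\rangle\le0.$$

**Proof:** In the plane $E$ spanned by $n_1,n_2$, take unit vectors $m_j\perp n_j$. Put $R=2H/\vartheta$ and

$$B=\{b\in E:\ \|b\|^2\le R^2+H^2,\ \ |\langle m_j,b\rangle|\le R,\ j=1,2\}.$$

Let $b=P_B(z)$ and suppose that $\langle n_i,z-b\rangle<0$. The vector $z-b$ is the sum of a vector orthogonal to $E$ and a nonnegative combination of outer normals of the inequalities active at $b$. One of these normals has a negative product with $n_i$, so it is not $\pm m_i$.

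If this normal is $b$, then $\langle n_i,b\rangle^2=R^2+H^2-\langle m_i,b\rangle^2\ge H^2$, so $\langle n_i,b\rangle\le-H$. If it is $m=\pm m_j$ with $j\ne i$, then $b=Rm+sn_j$ with $|s|\le H$, and $\langle n_i,b\rangle\le-R\vartheta+H=-H$.

In both cases $\langle n_i,z\rangle<-H$. This proves the first implication, and the second follows from $B=-B$. □

## 3. Convergence rates of Algorithm DPA

### 3.1. The algorithm

Fix $\mu,\sigma>0$ and $L\ge1$. We work under the following assumptions.

**(A1)** Each $f(x,\cdot)$ is differentiable at $x$, and its gradient there, denoted by $F(x)$, defines an $L$-Lipschitz map with $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ on $\mathbb R^n$.

**(A2)** Each $g_i$ has an $L$-Lipschitz gradient, and there is a point $w$ with $g(w)\le-2\sigma$.

Then (1) is equivalent to $\langle F(x^*),y-x^*\rangle\ge0$ for all $y\in C$, and it has a unique solution $x^*$. Let $x^1$ be the starting point.

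**(A3)** The numbers $\|F(x^*)\|$, $\|\nabla g_i(x^*)\|$, $\|w-x^*\|$ and $\|x^1-x^*\|$ are at most $L$.

**Definition 1** *The constraint $g_i$ is critical if $g_i(x^*)>-\sigma$.*

An oracle returns an arbitrary element of $\partial g(y)$ at each point $y$.

**Algorithm IA.** Given $y^0$, repeat the following as long as $g(y^j)>0$: take $s^j\in\partial g(y^j)$ and set

$$y^{j+1}=y^j-\frac{2g(y^j)}{\|s^j\|^2}s^j.$$

Return the first feasible point.

**Algorithm DPA.** Choose parameters $\lambda_k\in(0,1]$ and $\beta_k,\rho_k>0$. For $k=1,2,\dots$:

**Step 1:** Let $z^k$ be the output of Algorithm IA started at $x^k$.

**Step 2:** Take $v^k\in\partial g(z^k)$ and put $C_k=\{y:g(z^k)+\langle v^k,y-z^k\rangle\le0\}$. With $u^k=F(z^k)$ and $a_k=\beta_k/\max\{\rho_k,\|u^k\|\}$, set

$$p^k=P_{C_k}(z^k-a_ku^k),\qquad x^{k+1}=z^k+\lambda_k(p^k-z^k).$$

We omit the original stopping test, which is met only at the solution. Write

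$$t_k=\lambda_ka_k,\qquad e_k=\|z^k-x^*\|,\qquad\Phi=\|F(x^*)\|.$$

We call $t_k$ the *stepsize*. The *points of iteration $k$* are $z^k$ and the points $y^j$ leading from $x^{k+1}$ to $z^{k+1}$.

The letter $K$, and the constants implied by $O(\cdot)$, may change from line to line. They depend only on $\mu,\sigma,L$ and on the constants $\underline\lambda,\tau,\varepsilon$ introduced in (A4) and (A5) below.

Algorithm IA stops after finitely many steps whenever $g$ is convex on $\mathbb R^n$ and has a Slater point (Konnov (1998), Lemma 10). We also need a bound on the length of its path.

**Lemma 3** *In Algorithm IA, $\|y^{j+1}-p\|\le\|y^j-p\|$ for all $p\in C$. If $g(y^0)>0$ and $\|y^0-w\|\le2L$, then $\sum_j\|y^{j+1}-y^j\|\le Kg(y^0)$.*

**Proof:** Put $\ell_j=\|y^{j+1}-y^j\|$. Expanding the square and using the subgradient inequality gives

$$\|y^{j+1}-p\|^2\le\|y^j-p\|^2+2\ell_j\,g(p)/\|s^j\|.$$

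This proves the first claim. In particular, under the hypothesis of the second claim, all $y^j$ stay within $2L$ of $w$, so $\|s^j\|\le K$.

Take $\theta=\min\{1,g(y^0)/\sigma\}$ and $p=(1-\theta)y^0+\theta w$. Then $g(p)\le-\sigma\theta$ and $\|y^0-p\|\le2L\theta$. Summing over $j$ gives $\sum_j\ell_j\le K\theta$. □

### 3.2. The general rate and the case of one critical constraint

**Lemma 4** *All points of iteration $k$ lie within $t_k\|u^k\|$ of $z^k$, and*

$$e_{k+1}^2\le(1-2\mu t_k+2L^2t_ka_k)e_k^2+2t_ka_k\Phi^2.\tag{3}$$

**Proof:** Since $z^k\in C\subseteq C_k$, we have $\|x^{k+1}-z^k\|\le t_k\|u^k\|$. Lemma 3 with $p=z^k$ gives the first claim. Lemma 3 with $p=x^*$ and convexity give

$$e_{k+1}^2\le(1-\lambda_k)e_k^2+\lambda_k\|z^k-a_ku^k-x^*\|^2.$$

Now use $\langle u^k,z^k-x^*\rangle\ge\mu e_k^2$ and $\|u^k\|^2\le2\Phi^2+2L^2e_k^2$. □

The diminishing steps that we consider satisfy, for some $\underline\lambda>0$ and $\tau\ge3/\mu$:

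**(A4)** $\lambda_k\ge\underline\lambda$ and $\min\{1,3/(\mu k)\}\le t_k\le\min\{1,\tau/k\}$ for all $k$.

**Theorem 1** *Under (A1)–(A4), $e_k^2\le K\Phi^2/k+K/k^2$ for all $k$, whatever the number of constraints.*

**Proof:** We have $e_1\le L$ and $a_k\le K/k$. Choose $k_0\le K$ with $k_0\ge\max\{3,3/\mu\}$ and $2L^2a_k\le\mu$ for all $k\ge k_0$. By (3), $e_k\le K$ for $k\le k_0$, and

$$e_{k+1}^2\le(1-3/k)e_k^2+K\Phi^2/k^2\qquad\forall\,k\ge k_0.$$

Apply Lemma 1. □

**Remark 1** Steps satisfying (A4) can be prescribed in advance. Take $\rho_k$ equal to a constant $\rho$ exceeding the bound on $\|u^k\|$ given by Theorem 1, and put $\beta_k=\rho t_k/\lambda_k$. The conditions $\sum\lambda_k\beta_k/\rho_k=\infty$ and $\sum\beta_k^2<\infty$ of Santos and Scheimberg then hold.

We next record the local geometry when $\Phi>0$, in which case $g(x^*)=0$. Let $U$ be the closed ball about $x^*$ of radius $r=\min\{1,\sigma/(5L)\}$. On $U$ we have $\|\nabla g_i\|\le2L$ and $|g_i-g_i(x^*)|\le2\sigma/5$. Hence only critical constraints attain the maximum in (2) on $U$. Moreover, $\langle s,y-w\rangle\ge\sigma$ for $y\in U$ and $s\in\partial g(y)$, so

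$$\sigma/(2L)\le\|s\|\le2L.\tag{4}$$

For a critical constraint, put $\nu_i=\|\nabla g_i(x^*)\|$ and $n_i=\nabla g_i(x^*)/\nu_i$. Convexity gives $\langle\nabla g_i(x^*),x^*-w\rangle\ge\sigma$, whence

$$\sigma/L\le\nu_i\le L,\qquad\langle n_i,x^*-w\rangle\ge\sigma/L.\tag{5}$$

By the Slater condition there are multipliers $\pi_i\ge0$, indexed by the critical constraints, with

$$F(x^*)=-\sum\pi_in_i,\qquad\pi_ig_i(x^*)=0,\qquad\Phi\le\sum\pi_i\le L^2\Phi/\sigma.\tag{6}$$

The last inequality follows from (5).

**Theorem 2** *Assume (A1)–(A3) and that at most one constraint is critical. If $a_k\le\min\{\mu r^2/(4L^2),\ \sigma/(2L^3)\}$ for all $k$, then*

$$e_k^2\le3L^2\,\Pi_k,\qquad\Pi_k:=\prod_{j<k}(1-\mu t_j).$$

*In particular, a constant stepsize gives linear convergence.*

**Proof:** If $\Phi=0$, this follows from (3). Otherwise let $g_1$ be the critical constraint. By (3), $e_k^2\le L^2\Pi_k+r^2/2$. Since $\mu t_j\le1/4$, the claim holds up to and including the first index with $L^2\Pi_k\le r^2/2$. From that index on, $z^k\in U$.

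For such $k$, the half-space $C_k$ linearizes $g_1$, so $g_1(p^k)\le\frac L2\|p^k-z^k\|^2$. By (5), (6) and convexity,

$$\langle F(x^*),p^k-x^*\rangle\ge-\frac{\Phi}{\nu_1}g_1(p^k)\ge-\frac{L^3}{2\sigma}\|p^k-z^k\|^2.$$

The projection inequality and (A1) now give

$$\begin{aligned}\|p^k-x^*\|^2&\le e_k^2-\|p^k-z^k\|^2-2a_k\langle u^k,p^k-x^*\rangle\\&\le(1-2\mu a_k)e_k^2+2La_ke_k\|p^k-z^k\|-\tfrac12\|p^k-z^k\|^2\\&\le(1-\mu a_k)e_k^2.\end{aligned}$$

By convexity and Lemma 3, $e_{k+1}^2\le(1-\mu t_k)e_k^2$. □

### 3.3. Two critical constraints

In this subsection (A1)–(A4) hold and at most two constraints are critical. If $\Phi=0$, Theorem 1 already gives $e_k\le K/k$, so we suppose that $\Phi>0$. Call the critical constraints $g_1,g_2$, with $g_2=g_1$ if there is only one. Define

$$\kappa=\max\{\nu_1/\nu_2,\ \nu_2/\nu_1\},\qquad\gamma=\|n_1-n_2\|,\qquad\omega_k=\gamma+k^{-1/2}.$$

We add one assumption.

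**(A5)** There is $\varepsilon\in(0,1]$ such that $\lambda_k\kappa\le2-\varepsilon$ for all $k$.

By (5), $\kappa\le L^2/\sigma$. Thus the choice $\lambda_k=\sigma/L^2$ satisfies (A5) on the whole class.

By Theorem 1 and Lemma 4, all points of iteration $k$ are within $Kk^{-1/2}$ of $x^*$. Fix $k_0\le K$, with $k_0\ge\max\{9,3/\mu\}$, such that these points lie in $U$ for $k\ge k_0$. Every subgradient of $g$ at $y\in U$ has the form

$$s=\theta_1\nabla g_1(y)+\theta_2\nabla g_2(y),\qquad\theta_i\ge0,\quad\theta_1+\theta_2=1,\tag{7}$$

where $\theta_i>0$ only if $g_i(y)=g(y)$.

We say that $g_i$ is *used* in iteration $k$ in either of two cases:

- $z^k-a_ku^k\notin C_k$ and $g_i(z^k)=g(z^k)$;
- $g_i(y^j)=g(y^j)>0$ for some point $y^j$ of that iteration.

Let $S_k$ be the largest value of $-g_i(z^{k+1})$ over the used constraints, with $S_k=0$ if none is used.

**Lemma 5** *For $k\ge k_0$ we have $S_k\le K\|u^k\|/k$ and*

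$$z^{k+1}=z^k-t_kF(z^{k+1})-\sum_{i=1}^2q_{ik}\nabla g_i(z^{k+1})+\xi_k,\tag{8}$$

*where $\|\xi_k\|\le K/k^2$, $0\le q_{ik}\le K\|u^k\|/k$, and $q_{ik}=0$ unless $g_i$ is used.*

**Proof:** The difference $z^k-t_ku^k-z^{k+1}$ is a nonnegative combination of $v^k$ and the $s^j$. By (4), the coefficient of $v^k$ is at most $Kt_k\|u^k\|$, and it vanishes if $z^k-a_ku^k\in C_k$. By (4) and Lemmas 3 and 4, the other coefficients have sum at most $K\max\{0,g(x^{k+1})\}\le Kt_k\|u^k\|$.

Expand these vectors by (7). Then move all arguments of $F$ and $\nabla g_i$ to $z^{k+1}$, which is within $K/k$ of each of them. This gives (8).

If $z^k-a_ku^k\notin C_k$, then $-g(z^k)\le2La_k\|u^k\|$. So each used constraint has slack at most $K\|u^k\|/k$ at some point of the iteration. By Lemma 4, the same holds at $z^{k+1}$. □

The main estimate improves this bound on $S_k$ when the two normals are close.

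**Proposition 1** *Under (A5), $(\Phi+\omega_k)S_k\le K\omega_k^2/k$ for all $k\ge k_0$.*

**Proof:** Since $\|u^k\|\le\Phi+K\omega_k$, Lemma 5 proves the claim for those $k$ for which $\Phi/\omega_k$ is bounded by a constant.

Let $M$ be a large constant, to be fixed below, and let $k_1\ge k_0$ be the first index with $\Phi>M\omega_{k_1}$. If there is no such index, we are done. For $k<4k_1$ we have $\Phi\le KM\omega_k$, either by minimality of $k_1$ or because $k_1=k_0$. It therefore suffices to prove

$$S_k\le K\omega_k^2/k\qquad\forall\,k\ge4k_1.\tag{9}$$

Let $k\ge k_1$ and write $\omega=\omega_k$, so that $\omega<\Phi/M\le L/M$. Until $M$ is fixed, the constants below do not depend on it. Put

$$d_i=-g_i/\nu_i,\qquad D=\min\{d_1,d_2\},\qquad D_k=D(z^k)\ge0.$$

On the convex hull of the points of iteration $k$ we have $\nabla d_i=-n_1+O(\omega)$. Each subgradient (7) there satisfies

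$$s=\bar\nu\,(n_1+O(\omega)),\qquad-g(y)=\sum_i\theta_i\nu_id_i(y)\ge\bar\nu D(y),\qquad\bar\nu:=\sum_i\theta_i\nu_i.\tag{10}$$

By (6), we also have $u^k=-(\pi_1+\pi_2)n_1+O(\omega)$.

*i) The projection.* Let $\hat v=v^k/\|v^k\|$ and $h_0=-g(z^k)/\|v^k\|$. From (10) and $-g(z^k)\le\max\{\nu_1,\nu_2\}D_k$ we obtain

$$(1-O(\omega))D_k\le h_0\le(\kappa+O(\omega))D_k.$$

We have $p^k-z^k=h\hat v+\zeta$, where

$$h=\min\{h_0,-a_k\langle u^k,\hat v\rangle\},\qquad\zeta\perp\hat v,\qquad\|\zeta\|=O(\omega/k).$$

For large $M$, $-\langle u^k,\hat v\rangle\ge\Phi/2$. Therefore

$$\tfrac12\min\{D_k,a_k\Phi\}\le h\le(\kappa+O(\omega))D_k,\qquad h=O(1/k).\tag{11}$$

Since $\nabla d_i(z^k)=-\hat v+O(\omega)$, the vector $\zeta$ contributes only $O(\omega^2/k)$ to the change of $d_i$. The Taylor remainder is $O(h^2+\|\zeta\|^2)$, and $h^2=O(\omega h)$. Hence

$$d_i(x^{k+1})=d_i(z^k)-\lambda_kh\,(1+O(\omega))+O(\omega^2/k),\qquad i=1,2.\tag{12}$$

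The same formula then holds for $D$.

*ii) The reflections.* Suppose that $D(x^{k+1})<0$. By (10), the reflection from $y^j$ has length $\ell_j\le2(1+O(\omega))|D(y^j)|$, and it increases each $d_i$ by $\ell_j(1+O(\omega))$. Thus $D(y^j)$ increases with $j$. Applying these bounds to the last reflection gives

$$D_{k+1}\le(1+O(\omega))\,|D(x^{k+1})|.$$

By (11), (12) and (A5), for large $M$,

$$D_{k+1}\le(\lambda_k\kappa-1+O(\omega))D_k+O(\omega^2/k)\le(1-\varepsilon/2)D_k+O(\omega^2/k).$$

If instead $D(x^{k+1})\ge0$, there is no reflection, and (12) gives $D_{k+1}\le D_k-\lambda_kh/2+O(\omega^2/k)$. In both cases, there are constants $c\in(0,1)$ and $K_1$ with

$$D_{k+1}\le D_k-c\min\{D_k,\Phi/k\}+K_1\omega_k^2/k\qquad\forall\,k\ge k_1.\tag{13}$$

*iii) Solving the recursion.* Since $D(x^*)=0$, we have $D_{k_1}\le Kk_1^{-1/2}\le K\Phi/M$. Also, $\omega_k^2\le L\Phi/M^2$ and $k\ge M^2/L^2$ for $k\ge k_1$. Fix $M$ so large that, in addition to the earlier requirements,

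$$D_{k_1}<c\Phi/4,\qquad K_1\omega_k^2\le c\Phi/2,\qquad k\ge2/c\qquad\forall\,k\ge k_1.$$

As long as $D_k>\Phi/k$, inequality (13) decreases $D_k$ by at least $c\Phi/(2k)$. This cannot happen for all $k_1\le k<2k_1$, since $D_{2k_1}\ge0$. Once $D_k\le\Phi/k$, we get $D_{k+1}\le(1-c/2)\Phi/k\le\Phi/(k+1)$. Consequently,

$$D_k\le\Phi/k,\qquad D_{k+1}\le(1-c)D_k+K_1\omega_k^2/k\qquad\forall\,k\ge2k_1.$$

For $k\ge4k_1$, iterate this from $\lceil k/2\rceil$ to $k$. Since $\omega_k^2/k\ge k^{-2}$, we find

$$D_k\le L(1-c)^{\lfloor k/2\rfloor}+K\omega_k^2/k\le K\omega_k^2/k.$$

By (11) and (12), it follows that $g(x^{k+1})\le K\omega_k^2/k$. By Lemma 3, the path from $x^{k+1}$ to $z^{k+1}$ then has length at most $K\omega_k^2/k$. This bounds the final slack of any constraint used in a reflection. If $g_i(z^k)=g(z^k)$, then $d_i(z^k)\le\kappa D_k$, and (12) together with the bound on the path gives the same conclusion. This proves (9). □

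**Theorem 3** *Assume (A1)–(A4), that at most two constraints are critical and, if $F(x^*)\ne0$, that (A5) holds. Then, for every oracle,*

$$\|z^k-x^*\|\le K/k\qquad\forall\,k\ge1,$$

*where $K$ depends only on $\mu,\sigma,L,\underline\lambda,\tau,\varepsilon$.*

**Proof:** We may suppose that $\Phi>0$ and $x^*=0$. Let $k\ge k_0$ and write $z=z^{k+1}$.

*i) A first improvement.* We have $\langle F(z),z\rangle\ge\mu e_{k+1}^2$. For a used constraint, $\langle\nabla g_i(z),z\rangle\ge g_i(z)-g_i(0)\ge-S_k$. Insert (8) into the inequality $e_{k+1}^2\le e_k^2+2\langle z,z-z^k\rangle$ and apply Proposition 1. This gives

$$(1+2\mu t_k)e_{k+1}^2\le e_k^2+K\omega_k^2/k^2+Ke_{k+1}/k^2.$$

The last term is at most $\frac12\mu t_ke_{k+1}^2+K/k^3$. Moreover, $(1+\frac32\mu t_k)^{-1}\le1-3/k$, because $\mu t_k\ge3/k$ and $k\ge9$. Lemma 1 therefore yields

$$e_k^2\le K\gamma^2/k+K/k^2.\tag{14}$$

If $\gamma=0$, the proof is complete. Otherwise (14) proves the theorem for $k\le k_2:=\max\{k_0,\lceil\gamma^{-2}\rceil\}$.

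*ii) The remaining indices.* For $k\ge k_2$ we have $\omega_k\le2\gamma$. Hence $S_k\le K\gamma/k$ by Proposition 1, and $e_{k+1}^2\le K\gamma/k$ by (14). For a used constraint,

$$\nu_i\langle n_i,z\rangle\ge g_i(z)-g_i(0)-\tfrac L2e_{k+1}^2.$$

So there is a constant $K_2$ such that

$$q_{ik}>0\ \Rightarrow\ \langle n_i,z\rangle\ge-\frac{K_2\gamma}{k+1},\qquad\qquad\pi_i>0\ \Rightarrow\ \langle n_i,z\rangle\le0.\tag{15}$$

The second implication uses $g_i(0)=0$, convexity and $z\in C$.

By (5), $\|n_1+n_2\|\ge2\sigma/L^2$. The sine of the angle between $n_1$ and $n_2$ is $\frac12\gamma\|n_1+n_2\|$, which is thus at least $\gamma\sigma/L^2$. Let $B$ be the set of Lemma 2 for $H=K_2\gamma$. The factor $\gamma$ cancels, so $B$ lies in a ball of radius $K$ about $0$. Put

$$\Delta_k=\operatorname{dist}(z^k,B/k),\qquad b=P_{B/(k+1)}(z),\qquad\chi=z-b.$$

Then $\|b\|\le K/k$ and $\|\chi\|=\Delta_{k+1}$. By (6), (15) and Lemma 2, rescaled by $1/(k+1)$, we have $\langle F(0),\chi\rangle\ge0$, and $\langle\nabla g_i(0),\chi\rangle\ge0$ whenever $q_{ik}>0$. Monotonicity and Lipschitz continuity give

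$$\langle F(z),\chi\rangle\ge\mu\|\chi\|^2+\langle F(b),\chi\rangle\ge\mu\|\chi\|^2-K\|\chi\|/k,$$

$$\langle\nabla g_i(z),\chi\rangle\ge\langle\nabla g_i(b),\chi\rangle\ge-K\|\chi\|/k\qquad\text{if }q_{ik}>0.$$

If $\chi\ne0$, convexity of the distance function and (8) now imply

$$\Delta_{k+1}\le\operatorname{dist}\big(z^k,B/(k+1)\big)+\frac{\langle\chi,z-z^k\rangle}{\|\chi\|}\le\Delta_k-\mu t_k\Delta_{k+1}+\frac{K_3}{k^2}$$

for a constant $K_3$. Hence $(1+3/k)\Delta_{k+1}\le\Delta_k+K_3/k^2$, which is also true when $\chi=0$. By induction,

$$\Delta_k\le\max\{K_3,k_2\Delta_{k_2}\}/k\qquad\forall\,k\ge k_2.$$

Finally, $k_2\Delta_{k_2}\le k_2e_{k_2}\le K$ and $e_k\le\Delta_k+K/k$. □

**Remark 2** The Rosen–Suzuki problem tested by Santos and Scheimberg has two active constraints, with gradients $(1,1,5,-3)$ and $(2,1,4,-1)$ at the solution. There $\kappa=6/\sqrt{22}<2$, so (A5) allows every $\lambda_k\le1$.

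## 4. Lower bounds

In this section $f(x,y)=\langle F(x),y-x\rangle$, the map $F$ and the constraints are affine, and the solution is $x^*=0$. Subscripts on points denote coordinates. The oracle returns the gradient of the first constraint attaining the maximum in (2). We write $Z_N$ for the convex hull of $z^1,\dots,z^N$, so that the bounds cover all weighted averages of the iterates.

**Theorem 4** *Let $\mu\le1/6$, $\sigma\le1/2$ and $L\ge3$. The following problems exist in $\mathbb R^3$ and satisfy (A1)–(A3). Each bound holds for every choice of parameters with $t_k\le1$.*

*i) A problem with two constraints for which $\operatorname{dist}(x^*,Z_N)\ge1/(\sqrt2\,N)$ for all $N$.*

*ii) For each $N$, a problem with three constraints for which $\operatorname{dist}(x^*,Z_N)\ge1/(6\sqrt N)$.*

**Proof:** In both problems we take $g_1(x)=-x_3$, $F_3(x)=1+x_3$, $x^1=(0,1,0)$ and $w=(1,0,1)$.

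If $z^k_3=0$, the oracle gives $C_k=\{x:x_3\ge0\}$. Then $x^{k+1}_3=0$, and the first two coordinates of $x^{k+1}$ are those of $z^k-t_kF(z^k)$. The other constraints will not involve $x_3$, so this situation persists for all $k$.

i) Take

$$g_2(x)=-x_1,\qquad F(x)=\big(1+\tfrac12x_1,\ x_2-x_1,\ 1+x_3\big).$$

The symmetric part of the Jacobian has least eigenvalue $(3-\sqrt5)/4>1/6$. The remaining conditions in (A1)–(A3) are immediate. The iteration is

$$z_1^{k+1}=\big|z_1^k-t_k(1+\tfrac12z_1^k)\big|,\qquad z_2^{k+1}=(1-t_k)z_2^k+t_kz_1^k,$$

so both coordinates stay nonnegative. For $Q_k=z_2^k+\frac12(z_1^k)^2$, expansion gives

$$Q_{k+1}=(1-t_k)Q_k+\tfrac12t_k^2\big(1+\tfrac12z_1^k\big)^2.$$

We have $Q_1=1$. If $Q_k\ge1/k$, then

$$Q_{k+1}\ge\frac{1-t_k}{k}+\frac{t_k^2}{2}\ge\frac1k-\frac1{2k^2}\ge\frac1{k+1}.$$

Thus $Q_k\ge1/k$ for all $k$. Considering separately $z_1^k\le2$ and $z_1^k>2$, we get $z_1^k+z_2^k\ge1/k$. Hence $x_1+x_2\ge1/N$ on $Z_N$.

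ii) Put $\alpha=(8N)^{-1/2}$ and take

$$g_2(x)=-x_1,\qquad g_3(x)=-2(x_1+\alpha x_2),\qquad F(x)=x+(1,0,1).$$

Again (A1)–(A3) hold. For $Q(x)=x_2-\alpha x_1$ we have

$$Q(x^{k+1})=(1-t_k)Q(z^k)+t_k\alpha\ge\min\{Q(z^k),\alpha\}.$$

The second coordinate stays nonnegative at all points of all iterations. A reflection for $g_3$ adds a positive multiple of $(1,\alpha,0)$, and so preserves $Q$.

A reflection for $g_2$ at a point $y$ requires $y_1<0$ and $g_2(y)\ge g_3(y)$, that is, $|y_1|\le2\alpha y_2$. It produces a feasible point, so it occurs at most once per iteration. It decreases $Q$ by

$$2\alpha|y_1|\le4\alpha^2y_2\le4\alpha^2Q(y).$$

Therefore $Q(z^{k+1})\ge(1-4\alpha^2)\min\{Q(z^k),\alpha\}$. Since $Q(z^1)=1$, we obtain $Q(z^k)\ge\alpha(1-4N\alpha^2)=\alpha/2$ for $k\le N$. Every $x\in Z_N$ then satisfies

$$\|x\|\ge\frac{\alpha}{2\sqrt{1+\alpha^2}}\ge\frac1{6\sqrt N}.\qquad\square$$

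The last result shows that the number $2$ in (A5) cannot be increased. Beyond it, the method can project repeatedly onto the farther of two nearly parallel constraints. Each reflection then returns it to a point where that same constraint is selected again.

**Theorem 5** *Let $\lambda\in(0,1]$ and $\lambda\kappa>2$. There is $c=c(\lambda,\kappa)>0$ with the following property. For each $N$ there is a problem in $\mathbb R^2$ with two constraints, whose gradient norms have ratio $\kappa$, such that*

$$\operatorname{dist}(x^*,Z_N)\ge c/\sqrt N$$

*whenever $\lambda_k=\lambda$ and $1/k\le t_k\le1$ for all $k$. The problem satisfies (A1)–(A3) with $\mu=1$, $\sigma=1/2$ and $L=2\kappa$, and the bound holds for every oracle.*

**Proof:** For a small $\alpha>0$, put $R(x)=x_1+\alpha x_2$ and $Q(x)=x_2-\alpha x_1$, so that $(1+\alpha^2)x_1=R(x)-\alpha Q(x)$. Take

$$g_1(x)=-\kappa\sqrt{1+\alpha^2}\,x_1,\qquad g_2(x)=-R(x),\qquad F(x)=x+(1,0),\qquad w=(1,0).$$

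We describe a point by the coordinates $\phi=R/\alpha^2$ and $\psi=Q/\alpha$. Let $\bar\phi=2/(2-\lambda)\in(1,2]$ and consider the inequalities

$$\sqrt{1+\alpha^2}\,\phi<\kappa(\phi-\psi),\qquad(1-\lambda)\phi<\psi.\tag{16}$$

Both hold at $(\phi,\psi,\alpha)=(\bar\phi,1,0)$, the first precisely because $\lambda\kappa>2$. Choose $\delta\in(0,\lambda/4]$ such that they hold whenever

$$|\phi-\bar\phi|\le4\delta/\lambda,\qquad1-\delta\le\psi\le1,\qquad\alpha^2\le\delta.$$

Set $\alpha^2=\delta/(3N)$, and start from the feasible point with coordinates $(\bar\phi,1)$. We show by induction that the coordinates of $z^k$ satisfy

$$|\phi_k-\bar\phi|\le4\delta/\lambda,\qquad1-2(k-1)\alpha^2\le\psi_k\le1\qquad(k\le N).\tag{17}$$

Suppose that (17) holds at $k<N$. The first inequality in (16) says that $g_2(z^k)>g_1(z^k)$, so $C_k=\{x:R(x)\ge0\}$. Since $R(z^k)\le3\alpha^2\le1/N\le a_k$, we have $R(z^k-a_ku^k)<0$. The projection sets $R$ to zero and preserves $Q$. Thus $x^{k+1}$ has coordinates

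$$\big((1-\lambda)\phi_k,\ \psi'\big),\qquad\psi'=(1-t_k)\psi_k+t_k\in[\psi_k,1].$$

By the second inequality in (16), $x_1^{k+1}=-\alpha^2b$, where

$$b=\frac{\psi'-(1-\lambda)\phi_k}{1+\alpha^2}\in(0,1].$$

Only $g_1$ is violated, and one reflection gives a feasible point with

$$\phi_{k+1}=(1-\lambda)\phi_k+2b,\qquad\psi_{k+1}=\psi'-2\alpha^2b.$$

Now $|b-1+(1-\lambda)\phi_k|\le1-\psi'+\alpha^2b\le2\delta$, and $\bar\phi=2-(1-\lambda)\bar\phi$. Hence

$$|\phi_{k+1}-\bar\phi|\le(1-\lambda)|\phi_k-\bar\phi|+4\delta\le4\delta/\lambda.$$

This proves (17). It follows that $Q\ge3\alpha/4$ on $Z_N$, so $\operatorname{dist}(0,Z_N)\ge\alpha/2=\sqrt{\delta/(12N)}$. □

**Remark 3** Consider the method without the half-space projection, in which $z^{k+1}$ is the output of Algorithm IA started at $z^k-t_kF(z^k)$. Add a variable $x_{n+1}$, the constraint $-x_{n+1}\le0$ (listed first) and the component $F_{n+1}=1+\mu x_{n+1}$. As in the proof of Theorem 4, Algorithm DPA started with $x_{n+1}=0$ reproduces this method, for any $\lambda_k$.

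Theorems 1 and 3 therefore give it the rate $1/\sqrt N$ in general and $1/N$ with one critical constraint. Deleting $x_3$ from the problems of Theorem 4 shows that the order $1/N$ is attained with one constraint, and $1/\sqrt N$ already with two. In this sense the half-space projection absorbs exactly one constraint.

## 5. Conclusion

For smooth, strongly monotone problems with a Slater point, Algorithm DPA with suitable steps converges linearly when one constraint is critical. Its worst-case error has order $1/N$ with two critical constraints and $1/\sqrt N$ with three or more. With two, the relaxation parameter and the scaling of the constraints decide the order, and the transition occurs at $\lambda\kappa=2$. We have not settled the boundary case $\lambda\kappa=2$. All bounds count outer iterations, that is, evaluations of $F$, and not the reflections within an iteration.

## References

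Bolte, J., Pauwels, E. (2016), Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs, *Mathematics of Operations Research*, 41, 442-465.

Chung, K.L. (1954), On a stochastic approximation method, *Annals of Mathematical Statistics*, 25, 463-483.

Davis, D., Jiang, L., A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth, *Foundations of Computational Mathematics*.

Dupuis, P., Ishii, H. (1991), On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications, *Stochastics and Stochastics Reports*, 35, 31-62.

Fukushima, M. (1986), A relaxed projection method for variational inequalities, *Mathematical Programming*, 35, 58-70.

Konnov, I.V. (1998), A combined relaxation method for variational inequalities with nonlinear constraints, *Mathematical Programming*, 80, 239-252.

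Santos, P.S.M., Scheimberg, S., A double-projection algorithm for equilibrium problems.

Wang, M., Bertsekas, D.P. (2015), Incremental constraint projection methods for variational inequalities, *Mathematical Programming*, 150, 321-363.

Yao, Y., Jolaoso, L.O., Shehu, Y., Yao, J.-C. (2026), Primal methods for constrained variational inequalities: optimal rates, feasibility trade-offs, and lower bounds, arXiv:2609.32981.

Zhang, L., He, N., Muehlebach, M. (2025), Primal methods for variational inequality problems with functional constraints, *Mathematical Programming*.
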